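# On the Choice of Penalty Constants in Secant Updates for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three successive quadratic programming (SQP) secant methods based on the augmented Lagrangian: the classical method, and Tapia's structured and augmented scale methods. Each is used with full steps and with the BFGS or DFP update. They are known to be locally $q$-superlinearly convergent when the penalty constant is fixed and sufficiently large. We determine how the constant may change from one iteration to the next. Consider the problems which satisfy the standard assumptions and for which the infimum of a given penalty sequence is sufficiently large. The sequence gives local $q$-superlinear convergence on all these problems if and only if it is the sum of a sequence of bounded variation and a square-summable sequence. For the augmented scale methods, necessity is proved for sequences of less than doubly exponential growth.

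If a bounded sequence violates the condition, then on some smooth problem the augmented scale methods are not locally convergent at all. This can happen with a quadratic objective, two quadratic constraints, and a periodic sequence taking two arbitrarily close values. In contrast, the classical and structured BFGS methods converge locally and $r$-superlinearly, from any positive definite matrix, for every bounded sequence whose infimum is sufficiently large.

## 1. Introduction

We are concerned with SQP secant methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$. The Lagrangian is $l(x,\lambda)=f(x)+\lambda^Tg(x)$, and the augmented Lagrangian is $l(x,\lambda)+\frac12Cg(x)^Tg(x)$. At iteration $k$ we have a point $x=x_k$, a symmetric matrix $B=B_k$ and a penalty constant $C=C_k\ge0$. The next point is $x_+=x+s$, where $s$ solves

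$$\text{minimize } \nabla f(x)^Ts+\tfrac12s^TBs\quad\text{subject to } \nabla g(x)^Ts+g(x)=0. \tag{1.2}$$

Let $\mu$ be the multiplier of (1.2). The matrix is changed by a correction of the form

$$SECANT(s,y,B,v)=r\hat v^T+\hat vr^T-(r^Ts)\hat v\hat v^T,\qquad r=y-Bs,\quad \hat v=\frac{v}{v^Ts}. \tag{1.3}$$

The vector $v$ is called the *scale*. The two choices of interest are

$$\text{DFP: } v(s,y,B)=y,\qquad \text{BFGS: } v(s,y,B)=y+\sqrt{\frac{y^Ts}{s^TBs}}\;Bs. \tag{1.4}$$

Put

$$\begin{aligned}
y_l&=\nabla_xl(x_+,\lambda_+)-\nabla_xl(x,\lambda_+),& y_L&=y_l+C[\nabla g(x_+)g(x_+)-\nabla g(x)g(x)],\\
y^S&=y_l+C\nabla g(x_+)\nabla g(x_+)^Ts,& B^S&=B+C\nabla g(x_+)\nabla g(x_+)^T.
\end{aligned}$$

We study Algorithms A2, A4 and A3 of Tapia [17], which are respectively

$$\begin{aligned}
\textit{classical: }&\ \lambda_+=\mu-Cg(x),& B_+&=B+SECANT(s,y_L,B,v(s,y_L,B)),\\
\textit{structured: }&\ \lambda_+=\mu-Cg(x),& B_+&=B+SECANT(s,y^S,B,v(s,y^S,B)),\\
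\textit{augmented scale: }&\ \lambda_+=\mu,& B_+&=B+SECANT(s,y_l,B,v(s,y^S,B^S)).
\end{aligned} \tag{1.5}$$

With the two scales, this gives six methods. An iteration is *well defined* if (1.2) has a unique solution and the arguments of the scale satisfy $y^Ts>0$ and, for BFGS, $s^TBs>0$. A run which reaches the solution stops, and counts as superlinearly convergent.

Let $x_*$ be a local solution with multiplier $\lambda_*$, and write

$$H=\nabla_x^2l(x_*,\lambda_*),\qquad A=\nabla g(x_*),\qquad M(C)=H+CAA^T.$$

The *standard assumptions* are the following.

- A1: The second derivatives of $f$ and $g$ are Lipschitz continuous near $x_*$.
- A2: $A$ has full column rank, and $H$ is positive definite on the null space of $A^T$.

They imply that $M(C)$ is positive definite for all $C$ above a threshold.

For a fixed $C$ above the threshold, local $q$-superlinear convergence of the classical method is due to Han [11], Tapia [16] and Glad [10], and in $x$ alone to Fontecilla, Steihaug and Tapia [9]. Tapia [17] introduced the other two methods and proved the same result for them, again with $C$ fixed. The threshold is unknown in practice, and [17] suggests selecting $C$ so that $s^Ty^S>0$. Such a selection is made anew at each iteration. Byrd, Tapia and Zhang [5] developed a rule of this kind for the structured BFGS method. Assuming that the iterates converge, they proved an $r$-superlinear rate, as Powell [14] had done for his damped update. The general theories of Dennis and Walker [8] and Martínez [13] allow a varying norm, but require it to approach a limit at a rate tied to that of the iterates. We know of no earlier result which says what variation in $C$ these methods can and cannot tolerate.

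Call a nonnegative sequence $\{C_k\}$ *admissible* for a method if the following is true for every problem which satisfies the standard assumptions and has $M(\inf C_k)$ positive definite. There are $\varepsilon,\delta>0$ such that the method is well defined and $x_k\to x_*$ $q$-superlinearly whenever $\|x_0-x_*\|<\varepsilon$ and $\|B_0-B_*\|<\delta$. Here $B_*=H$ for the augmented scale methods, and $B_*=M(C_0)$ for the others. The results of [9] and [17] say that constant sequences are admissible.

We will show that admissibility is decided by the quantity

$$V=\inf_{\{a_k\}}\ \sum_{k=0}^\infty\Big(|a_{k+1}-a_k|+(C_k-a_k)^2\Big). \tag{1.6}$$

Our main result, Theorem 6.4, is that *for each of the six methods a sequence is admissible if and only if $V<\infty$.* For the augmented scale methods, the proof of necessity assumes $\log\log(3+C_k)=o(k)$. In particular, convergence of $\{C_k\}$ is not sufficient, and neither is monotonicity without a bound. Bounded variation is sufficient but not necessary.

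Several of our tools are borrowed. We use bounded deterioration in the manner of Broyden, Dennis and Moré [2], and the trace-determinant function of Byrd and Nocedal [4]. Summable changes of metric are a familiar sufficient condition in other settings (see Combettes and Vũ [6]). Square-summability conditions have been used to weaken smoothness assumptions for secant methods (see, for example, An [1]). The functional in (1.6) is a discrete form of that of Rudin, Osher and Fatemi [15]. Fitting a smooth problem to prescribed iterates is a standard device, recently used in [12]. Byrd [3] and Yuan [18] gave examples without one-step superlinear convergence for reduced Hessian methods, where the cause is the missing part of the Hessian.

Section 2 collects some estimates, and Section 3 shows that $V<\infty$ is sufficient. In Section 4 we show that $V=\infty$ allows the projections underlying the updates to have unbounded products. In Section 5 we deduce that the augmented scale methods can lose local convergence altogether. Section 6 completes the characterization. In Section 7 we prove local $r$-superlinear convergence of the classical and structured BFGS methods for arbitrary constants in a compact interval above the threshold. Section 8 contains concluding remarks.

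## 2. Preliminary Estimates

We use the 2-norm and write $e_k=x_k-x_*$. The letters $K$ and $c$ denote positive constants which may change from line to line and do not depend on $k$. Put

$$\sigma=\|e\|+\|s\|+\|\lambda_+-\lambda_*\|.$$

**LEMMA 2.1.** *Suppose that the standard assumptions hold, $C,a\in[0,C_{\max}]$, $x$ is near $x_*$, and $s$ solves (1.2). Then*

$$\sigma\le K(\|e\|+\|s\|+\|Bs\|),\qquad \|e\|\le K(\|s\|+\|Bs\|). \tag{2.1}$$

*If $\sigma$ is sufficiently small, then also*

$$\|y_l-Hs\|+\|y^S-M(C)s\|+\|y_L-M(C)s\|\le K\sigma\|s\|, \tag{2.2}$$

$$\|e_+\|\le K\big(\|(B-M(a))s\|+\sigma^2\big). \tag{2.3}$$

*These constants do not depend on $B$. If $B$ lies in a compact set of matrices which are positive definite on the null space of $A^T$, then for $x$ near $x_*$ problem (1.2) has a unique solution and $\sigma=O(\|e\|)$, uniformly on that set.*

*Proof.* The optimality conditions of (1.2) can be written

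$$Bs+\nabla g(x)(\mu-\lambda_*)=-\nabla_xl(x,\lambda_*),\qquad \nabla g(x)^Ts=-g(x).$$

Both right-hand sides are $O(\|e\|)$. This gives the first inequality in (2.1) and the last assertion. By A2,

$$\|e\|\le K\big(\min_\lambda\|\nabla_xl(x,\lambda)\|+\|g(x)\|\big)$$

near $x_*$. Since $\nabla_xl(x,\mu)=-Bs$, the second inequality in (2.1) follows. Taylor expansion gives (2.2), and also

$$He_++A(\mu-\lambda_*+aA^Ts)=(M(a)-B)s+O(\sigma^2),\qquad A^Te_+=O(\sigma^2).$$

The matrix of this system is nonsingular by A2, which proves (2.3). $\square$

We next record some algebraic properties of the updates; see [7] for their usual forms. For positive definite $M$ let

$$P(M,s)=I-\frac{ss^TM}{s^TMs}.$$

This is the $M$-orthogonal projection whose kernel is spanned by $s$. Put $\vartheta=0$ for DFP and $\vartheta=1$ for BFGS. If $y=Ms$, then the update of $M+E$ is $M+E_+$, where

$$E_+=P^T\Big(E-\vartheta\,\frac{Ess^TE}{s^T(M+E)s}\Big)P,\qquad P=P(M,s). \tag{2.4}$$

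Indeed, both sides annihilate $s$, and their quadratic forms agree on the range of $P$. In particular, $E=uu^T/\nu$ is mapped to $u_+u_+^T/\nu_+$, where

$$u_+=P^Tu,\qquad \nu_+=\nu+\vartheta\,\frac{(u^Ts)^2}{s^TMs}. \tag{2.5}$$

For BFGS, $s^T(M+E)s=(\nu_+/\nu)\,s^TMs$, so the scale is defined when $\nu$ and $\nu_+$ have the same sign. If $B$ is positive definite and $y=Ms$, the product forms of the updates give

$$B_+\succeq P^TBP\ \text{ for DFP},\qquad B_+^{-1}\succeq PB^{-1}P^T\ \text{ for BFGS}. \tag{2.6}$$

Finally, for positive definite $B$ and for $w^Ts>0$ define

$$\psi(B)=\operatorname{tr}B-\log\det B-n,\qquad \Delta(w,s)=\frac{\|w\|^2}{w^Ts}-1-\log\frac{w^Ts}{\|s\|^2}.$$

Both are nonnegative. The BFGS update satisfies the identity of Byrd and Nocedal [4],

$$\psi(B_+)=\psi(B)-\Delta(Bs,s)+\Delta(y,s). \tag{2.7}$$

The DFP update satisfies (2.7) with the matrices inverted and with $s$ and $y$ exchanged. Taking $y=s$ in (2.7) shows that $\Delta(Bs,s)\le\psi(B)$.

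If $\|s\|=1$ and $q=w^Ts$, then $\Delta=\|w-qs\|^2/q+(q-1-\log q)$. It follows that

$$w^Ts\ge \exp(-1-\Delta)\|s\|^2,\qquad \|w\|\le3\exp(\Delta)\|s\|. \tag{2.8}$$

It also follows that $\Delta(w,s)$ lies between two positive multiples of $\|w-s\|^2/\|s\|^2$ on any set where $w^Ts\ge c\|s\|^2$ and $\|w\|\le K\|s\|$.

## 3. Local q-Superlinear Convergence

Throughout this section the standard assumptions hold, $M(C_{\min})$ is positive definite, and

$$C_k\in[C_{\min},C_{\max}]\ \text{ for all }k,\qquad V<\bar V. \tag{3.1}$$

Choose $\{a_k\}$ so that the numbers

$$\omega_k=|a_{k+1}-a_k|+(C_k-a_k)^2$$

have sum at most $\bar V$. Truncation does not increase $\omega_k$, so we may assume $a_k\in[C_{\min},C_{\max}]$. We will measure errors in the metric $M(a_k)$ instead of $M(C_k)$. The difference between the two then enters only at second order.

**THEOREM 3.1.** *There are $\varepsilon,\delta>0$, depending only on the problem, $C_{\min}$, $C_{\max}$ and $\bar V$, with the following property. If (3.1) holds, $\|e_0\|<\varepsilon$ and $\|B_0-H\|<\delta$, then the augmented scale BFGS and DFP methods are well defined and converge $q$-superlinearly to $x_*$.*

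*Proof.* Put

$$E_k=B_k-H,\qquad \rho_k=\frac{\|E_ks_k\|}{\|s_k\|},\qquad \|E\|_k=\|M(a_k)^{-1/2}EM(a_k)^{-1/2}\|_F.$$

Suppose that $\|E_k\|$ and $\|e_k\|$ are at most a small number $\delta_1$. Lemma 2.1, with $a=0$, gives

$$\|e_{k+1}\|\le K(\rho_k+\|e_k\|)\|e_k\|\le\tfrac12\|e_k\|. \tag{3.2}$$

Both $y^S$ and $B^Ss$ lie within $K(\rho_k+\|e_k\|)\|s\|$ of $M(C_k)s$. Hence the update is well defined, and for either scale

$$\Big\|\hat v-\frac{M(a_k)s}{s^TM(a_k)s}\Big\|\le\frac{K(|C_k-a_k|+\rho_k+\|e_k\|)}{\|s\|}.$$

Let $P=P(M(a_k),s)$. With $y_l=Hs$ and the scale $M(a_k)s$, the new error would be $P^TE_kP$. The correction (1.3) is linear in $r=-E_ks+O(\|e_k\|\|s\|)$, so

$$\|E_{k+1}-P^TE_kP\|\le K\rho_k(|C_k-a_k|+\rho_k)+K\|e_k\|.$$

Since $P$ is $M(a_k)$-orthogonal, $\|P^TE_kP\|_k^2\le\|E_k\|_k^2-c\rho_k^2$. Using $\rho_k\le\|E_k\|\le\delta_1$, we obtain

$$\|E_{k+1}\|_k^2\le\|E_k\|_k^2-c\rho_k^2+K\|E_k\|\,\rho_k|C_k-a_k|+K\delta_1\rho_k^2+K\|e_k\|.$$

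The third term on the right is at most $\frac c4\rho_k^2+K(C_k-a_k)^2\|E_k\|_k^2$. The fourth is at most $\frac c4\rho_k^2$ if $\delta_1$ is small. Moreover, $\|E\|_{k+1}\le(1+K|a_{k+1}-a_k|)\|E\|_k$. Therefore

$$\|E_{k+1}\|_{k+1}^2\le \exp(K\omega_k)\|E_k\|_k^2-\tfrac c2\rho_k^2+K\|e_k\|. \tag{3.3}$$

As long as (3.2) and (3.3) have held, we have $\|E_k\|^2\le K\exp(K\bar V)(\delta^2+\varepsilon)$. For small $\varepsilon$ and $\delta$ they therefore hold for all $k$. Summing (3.3) gives $\sum\rho_k^2<\infty$, and (3.2) completes the proof. $\square$

For the other methods a change in $C$ moves the matrix being approximated, so $B_k$ need not remain close to it. We therefore allow an arbitrary positive definite initial matrix.

**THEOREM 3.2.** *Let $\mathcal B$ be a compact set of positive definite matrices. There is $\varepsilon>0$, depending only on the problem, $\mathcal B$, $C_{\min}$, $C_{\max}$ and $\bar V$, with the following property. If (3.1) holds, $\|e_0\|<\varepsilon$ and $B_0\in\mathcal B$, then the classical and structured BFGS and DFP methods are well defined and converge $q$-superlinearly to $x_*$.*

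*Proof.* Let $y$ denote $y_L$ or $y^S$. With $T=M(a_k)^{1/2}$, put $\tilde s=Ts$, $\tilde y=T^{-1}y$ and $\tilde B=T^{-1}B_kT^{-1}$. Define

$$(\psi_k,\Delta_k)=\begin{cases}\big(\psi(\tilde B),\ \Delta(\tilde B\tilde s,\tilde s)\big)&\text{for BFGS},\\ \big(\psi(\tilde B^{-1}),\ \Delta(\tilde B^{-1}\tilde y,\tilde y)\big)&\text{for DFP}.\end{cases}$$

Suppose that $\psi_k\le\Psi$, and that $\|e_k\|$ is small in terms of $\Psi$. Constants depending on $\Psi$ will be written $K_\Psi$. By Lemma 2.1,

$$\|y-M(C_k)s\|\le K_\Psi\|e_k\|\|s\|.$$

Thus $y^Ts>0$, and both $\Delta(\tilde y,\tilde s)$ and $\Delta(\tilde s,\tilde y)$ are at most $K(C_k-a_k)^2+K_\Psi\|e_k\|^2$.

We have $\operatorname{tr}X\le2(n+\psi(X))$ for positive definite $X$. Hence replacing $a_k$ by $a_{k+1}$ multiplies $1+\psi$ by at most $1+K|a_{k+1}-a_k|$. By (2.7),

$$1+\psi_{k+1}\le \exp(K\omega_k)(1+\psi_k)-\Delta_k+K_\Psi\|e_k\|^2, \tag{3.4}$$

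where $K$ is independent of $\Psi$. Fix $\Psi=\exp(K\bar V)(2+\Psi_0)$, where $\Psi_0$ bounds $\psi_0$ for $B_0\in\mathcal B$ and $a_0\in[C_{\min},C_{\max}]$.

Assume inductively that $\sum_{j\le k}\|e_j\|^2\le\varepsilon_1$, with $\varepsilon_1$ small in terms of $\Psi$. Then (3.4) gives $\psi_j\le\Psi$ for $j\le k+1$, and $\sum_{j\le k}\Delta_j\le K_\Psi$. The matrices and their inverses are thus bounded, so for either update

$$\frac{\|(B_j-M(a_j))s_j\|^2}{\|s_j\|^2}\le K_\Psi(\Delta_j+\omega_j+\|e_j\|^2).$$

It follows from (2.3) that

$$\sum_{j\le k}\frac{\|e_{j+1}\|^2}{\|e_j\|^2}\le K_\Psi. \tag{3.5}$$

By the arithmetic-geometric mean inequality, $\|e_j\|^2\le(K_\Psi/j)^j\|e_0\|^2$ for $1\le j\le k+1$. The series $\sum(K_\Psi/j)^j$ converges, so the induction continues if $\varepsilon$ is small. Thus (3.5) holds for all $k$, which proves the theorem. $\square$

Both theorems are uniform over the sequences satisfying (3.1). They therefore apply to constants chosen during the run.

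## 4. Products of Projections

All our examples have $n=3$ and $m=2$. We write $x=(t,z)$ and $s=(\tau,p)$, with $t,\tau\in R$ and $z,p\in R^2$. The solution will be $x_*=0$ and $\lambda_*=0$, with

$$H=\operatorname{diag}(1,1,2),\qquad A^T(t,z)=z. \tag{4.1}$$

Hence $M(C)=\operatorname{diag}(1,D(C))$, where $D(C)=\operatorname{diag}(1+C,2+C)$. Every $C\ge0$ is above the threshold. We abbreviate $M_k=M(C_k)$ and $D_k=D(C_k)$.

A product of projections which are orthogonal in one fixed metric is bounded. The next lemma shows that boundedness is lost as soon as $V=\infty$.

**LEMMA 4.1.** *Let $\{C_k\}$ be bounded and nonnegative, with $V=\infty$. For nonzero $p_k\in R^2$ put $P_k=P(D_k,p_k)$. Then each of*

$$\|P_N\cdots P_0\|\qquad\text{and}\qquad\|P_N^T\cdots P_0^T\|$$

*can be made arbitrarily large by a choice of $N$ and $p_0,\dots,p_N$.*

*Proof.* The matrix $P_k$ is the $D_k$-orthogonal projection onto a line, and any line can be obtained. Likewise $P_k^T$ is the $D_k^{-1}$-orthogonal projection onto an arbitrary line. After the coordinates are exchanged, $D_k^{-1}$ is a multiple of $D_k$. It is therefore enough to treat the first product.

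Let $q(h)=(2+h,1)^T$ for $|h|\le1$, and put

$$\Phi(C,h)=\frac12\log\frac{q(h)^TD(C)q(h)}{q(0)^TD(C)q(0)}.$$

The derivative of $\log q(h)^TD(C)q(h)$ with respect to $C$ is

$$\Big(1+C+\frac1{1+(2+h)^2}\Big)^{-1}.$$

Hence, for $C\in[0,\sup C_k]$,

$$\frac{\partial^2\Phi}{\partial C\,\partial h}\ge c>0,\qquad \Phi(C,0)=0. \tag{4.2}$$

Take numbers $h_k\in[-1,1]$ with $h_{-1}=h_N=0$, and let $P_k$ project onto the line of $q(h_k)$. Then $P_N\cdots P_0q(0)=\Gamma q(0)$, where

$$\Gamma=\prod_{k=0}^N\frac{q(h_{k-1})^TD_kq(h_k)}{q(h_k)^TD_kq(h_k)}.$$

Each factor is a ratio of $D_k$-lengths times a cosine. The cosine is bounded away from zero and equals $1-O((h_k-h_{k-1})^2)$. Thus

$$\log\Gamma\ge\sum_{k=0}^N\big[\Phi(C_k,h_{k-1})-\Phi(C_k,h_k)-K(h_k-h_{k-1})^2\big]. \tag{4.3}$$

To choose the $h_k$, put $\theta=c/(2K)$, with $c$ and $K$ from (4.2) and (4.3). Let $a_0,\dots,a_N$ minimize

$$\sum_{k=0}^{N-1}|a_{k+1}-a_k|+\frac\theta2\sum_{k=0}^N(a_k-C_k)^2,$$

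and let $T_N$ be the minimum. Truncation shows that $a_k\in[0,\sup C_k]$. The sequence $T_N$ is nondecreasing. If it were bounded, a diagonal limit of the minimizers would give $V<\infty$. Hence $T_N\to\infty$.

The optimality conditions for this convex problem provide $h_k\in[-1,1]$, with $h_{-1}=h_N=0$, such that

$$h_k(a_{k+1}-a_k)=|a_{k+1}-a_k|\quad(0\le k<N),\qquad h_{k-1}-h_k=\theta(C_k-a_k)\quad(0\le k\le N).$$

By (4.2) and the second relation,

$$\Phi(C_k,h_{k-1})-\Phi(C_k,h_k)\ge\Phi(a_k,h_{k-1})-\Phi(a_k,h_k)+c\theta(C_k-a_k)^2.$$

By (4.2) and the first relation,

$$\sum_{k=0}^N\big[\Phi(a_k,h_{k-1})-\Phi(a_k,h_k)\big]=\sum_{k=0}^{N-1}\big[\Phi(a_{k+1},h_k)-\Phi(a_k,h_k)\big]\ge c\sum_{k=0}^{N-1}|a_{k+1}-a_k|.$$

Substituting in (4.3) gives $\log\Gamma\ge cT_N$. $\square$

The following elementary lemma will let us realize prescribed steps on a smooth problem.

**LEMMA 4.2.** *Let $\zeta_i$ be nonzero points with $\|\zeta_{i+1}\|\le\frac12\|\zeta_i\|$. Let $\varphi_i$ be affine maps whose values and derivatives at $\zeta_i$ are bounded by $K\exp(-c/\|\zeta_i\|)$. Then there is a $C^\infty$ map which equals $\varphi_i$ near $\zeta_i$ for every $i$, and vanishes with all its derivatives at $0$.*

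*Proof.* Let $\chi$ be smooth, equal to 1 near $0$, and supported in the ball of radius $\frac14$. The terms of

$$\sum_i\chi\big((x-\zeta_i)/\|\zeta_i\|\big)\varphi_i(x)$$

have disjoint supports which avoid $0$. The series and all its differentiated series converge uniformly. $\square$

## 5. Failure of the Augmented Scale Methods

We say that an augmented scale method *fails* on a problem if, for all $\varepsilon,\delta,r>0$, the starts with $\|e_0\|<\varepsilon$ and $\|B_0-H\|<\delta$ include both of the following:

- one for which the method is well defined until it meets a quadratic program (1.2) that is unbounded below;
- one for which a sequence of well-defined updates and uniquely solvable quadratic programs produces an iterate with $\|e_k\|>r$.

Consider the problem

$$\text{minimize } \tfrac12x^THx\quad\text{subject to } G(z)=0, \tag{5.1}$$

where $H$ is given by (4.1) and $G:R^2\to R^2$ is smooth, with $G(0)=0$ and $G'(0)=I$. The components $z_k$ are the Newton iterates for $G$, whatever the matrices $B_k$ may be. An error in the $z$-block of $B_k$ can therefore grow without affecting the iteration, until one step transfers it to the reduced Hessian.

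**LEMMA 5.1.** *Let $\{C_k\}$ be bounded and nonnegative. Suppose that for every $\Gamma>0$ there are $N\ge1$ and unit vectors $u_0,p_0,\dots,p_N$ with the following properties.*

*(a) The vectors $u_{k+1}=P(D_k,p_k)^Tu_k$ satisfy $|u_N^Tp_N|\ge\Gamma$.*

*(b) There are Newton sequences $z_0,\dots,z_N$ for $G$, with nonzero terms and with $z_0\to0$, along which the line of $z_k$ tends to the line of $p_k$ for each $k$.*

*Then the augmented scale BFGS and DFP methods fail on (5.1).*

*Proof.* Fix $\Gamma$ and the corresponding vectors. Put $\hat s_k=(0,p_k)$ for $k<N$, put $\hat s_N=(1,p_N)$, and let $m_k=\hat s_k^TM_k\hat s_k$. For $\theta\in[\frac12,2]$ define, backwards in $k$,

$$\nu_{N+1}=-\theta\,\frac{(u_N^Tp_N)^2}{m_N^2},\qquad \nu_k=\nu_{k+1}-\vartheta\,\frac{(u_k^Tp_k)^2}{m_k}.$$

All these numbers are negative, and $|\nu_0|\ge c\Gamma^2$. For a small $\eta>0$, start from

$$B_0=H+\operatorname{diag}(\eta,\ u_0u_0^T/\nu_0),\qquad t_0=\|z_N\|\,(1+\eta)^{N+1}/\eta^N.$$

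We have $\|B_0-H\|<\delta$ if $\Gamma$ is large and $\eta$ is small. Let $z_0\to0$ as in (b). The limits below are uniform in $\theta$.

Write the first column of $B_k$ as $(\beta_k,b_k)$. The program (1.2) is unbounded below if $\beta_k<0$. If $\beta_k>0$, its unique solution has

$$\tau_k=-\frac{t_k+b_k^T(z_{k+1}-z_k)}{\beta_k}. \tag{5.2}$$

We claim that, for $k\le N$,

$$B_k\to H+\operatorname{diag}(\eta,\ u_ku_k^T/\nu_k),\qquad \frac{t_k}{t_0}\to\Big(\frac\eta{1+\eta}\Big)^k,\qquad \|b_k\|\|z_k\|=o(t_0). \tag{5.3}$$

This is true for $k=0$. If it holds at $k$, then (5.2) gives $\tau_k/t_0\to-\eta^k/(1+\eta)^{k+1}$, and hence the second assertion at $k+1$.

Let $k<N$. Since $\|z_{j+1}\|=O(\|z_j\|^2)$, we have $t_0=o(\|z_k\|)$, so the line of $s_k$ tends to that of $\hat s_k$. By (2.2), (2.4) and (2.5), the update is well defined and the first assertion holds at $k+1$. The first components of $y_l$ and $y^S$ equal $\tau_k$, and those of $Bs$ and $B^Ss$ equal $-t_k$. Hence (1.3) gives $b_{k+1}=b_k+O(t_0/\|z_k\|)$, which proves the third assertion. This establishes (5.3).

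At iteration $N$ the choice of $t_0$ gives $\tau_N/\|z_N\|\to-1$. Up to signs, which do not affect $\beta_{N+1}$, the step tends in direction to $\hat s_N$. The update is again well defined. By (2.4), $\beta_{N+1}$ tends to a limit which depends continuously on $\theta$ and on $\eta\ge0$. By (2.5), this limit at $\eta=0$ is

$$1+\frac{(u_N^Tp_N)^2}{m_N^2\,\nu_{N+1}}=1-\frac1\theta.$$

Fix $\eta$ small, and then $z_0$ small. The number $\beta_{N+1}$ is now a continuous function of $\theta$, negative at $\theta=\frac12$ and positive at $\theta=2$. The choice $\theta=\frac12$ gives the first kind of start.

For $k=N+1$ the numerator in (5.2) is $(\eta/(1+\eta))^{N+1}t_0+o(t_0)$, because $b_{N+1}$ is bounded and $z_{N+1}=o(t_0)$. It is therefore bounded away from zero as $\theta$ varies. As $\theta$ decreases to the largest zero of $\beta_{N+1}$, we have $|\tau_{N+1}|\to\infty$. This gives the second kind of start. $\square$

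**THEOREM 5.2.** *(i) If $\{C_k\}$ is bounded and nonnegative and $V=\infty$, then there is a $C^\infty$ problem (5.1) on which both augmented scale methods fail.*

*(ii) For any $C'>C''\ge0$ there are a periodic sequence taking only these two values and a problem (5.1) with quadratic $G$ on which both augmented scale methods fail.*

*Proof.* (i) For each integer $\Gamma$, Lemma 4.1 provides $u_0$ and $p_0,\dots,p_{N-1}$ with $\|u_N\|\ge\Gamma$. Put $p_N=u_N/\|u_N\|$. Choose nonzero points $\zeta_i\in R^2$ with $\|\zeta_1\|\le\frac14$ and $\|\zeta_{i+1}\|\le\exp(-1/\|\zeta_i\|)$, whose directions run through each of these countably many lists infinitely often. By Lemma 4.2 there is a smooth $G$, with $G(0)=0$ and $G'(0)=I$, such that $G(z)=z-\zeta_{i+1}$ near $\zeta_i$. Newton's method maps $\zeta_i$ to $\zeta_{i+1}$, so Lemma 5.1 applies.

(ii) Let $Q$ be the rotation through $\pi/(2J)$, where $J$ is a large integer. Let $p_0$ make the angle $\pi/(4J)$ with the first axis, and put $p_k=Q^kp_0$. Writing $z^{(1)}$ for the first component of $z$, take

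$$G(z)=z+z^{(1)}Qz.$$

The Newton map is $z\mapsto z^{(1)}Qz+O(\|z\|^3)$, and no $p_k$ has first component zero. Hence (b) holds for every $N$.

Let $C_k$ equal $C'$ for $J$ iterations, then $C''$ for $J$ iterations, and so on. Let $q_k$ be $p_k$ rotated through a right angle, and take $u_0=q_{-1}$. Then $u_{k+1}$ is the $D_k^{-1}$-orthogonal projection of $u_k$ onto the line of $q_k$. Over one period, $\|u_k\|$ is multiplied by a product of $2J$ length ratios and $2J$ cosines. The cosines are $1-O(J^{-2})$, and the ratios telescope over each half period. As $J\to\infty$, the factor tends to

$$\left(\frac{(1+C')(2+C'')}{(2+C')(1+C'')}\right)^{1/2}>1.$$

Thus $\|u_N\|\to\infty$ for a fixed large $J$. Since $|u_N^Tp_N|=\|u_N\|\sin(\pi/(2J))$, condition (a) holds. $\square$

## 6. The Admissible Penalty Sequences

In the remaining cases we construct runs which converge, but not $q$-superlinearly. We keep the data (4.1), and prescribe the values seen by the method before constructing the problem. Let $\hat t=(1,0,0)^T$.

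A *model run* has, at iteration $k$, a matrix $B_k$, a number $\gamma_k$ standing for $\partial f/\partial t$, and a vector $g_k\in R^2$ standing for $g$. The step $s_k=(\tau_k,p_k)$ and the next value of $\gamma$ are given by

$$p_k=-g_k,\qquad \hat t^TB_ks_k=-\gamma_k,\qquad \gamma_{k+1}=\gamma_k+\tau_k+\xi_k. \tag{6.1}$$

The matrix $B_{k+1}$ is computed from (1.5) with

$$y_l=Hs_k+\xi_k\hat t,\qquad y^S=y_L=M_ks_k+\xi_k\hat t,\qquad B^S=B_k+C_kAA^T.$$

We are free to choose $\xi_k\in R$ and $g_{k+1}\in R^2$. We require that $\hat t^TB_k\hat t>0$, that the updates be well defined, and that

$$(1+C_k)(|\xi_k|+\|g_{k+1}\|)\le\exp(-1/\|s_k\|),\qquad 0<\|s_{k+1}\|\le\tfrac14\|s_k\|. \tag{6.2}$$

Given a set $\mathcal R$ of matrices, we say that the run is *at rest* at iteration $k$ if $B_k\in\mathcal R$ and $\gamma_k=0$. The vector $g_k$ is then still to be chosen. A *slow segment* is a finite piece of a model run which leads from rest to rest, has $\xi=0$ at its last step, and contains two consecutive steps with $\|s_{k+1}\|\ge\frac1{10}\|s_k\|$.

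**LEMMA 6.1.** *Suppose that $B_*$ lies in the closure of $\mathcal R$. Suppose also that from every state of rest, at every iteration, there are slow segments with arbitrarily short first step. Then $\{C_k\}$ is not admissible for the method in question.*

*Proof.* Choose matrices in $\mathcal R$ tending to $B_*$, and start one run from rest at $k=0$ with each of them. Extend the runs one slow segment at a time, returning to each run infinitely often. Make the first step of each new segment so short that (6.2) holds in its own run and that its length is at most a quarter of that of every step constructed earlier in any run. We may assume that all steps have length at most 1.

In each run put $x_k=(t_k,z_k)=-\sum_{j\ge k}s_j$. Then

$$\tfrac23\|s_k\|\le\|x_k\|\le\tfrac43\|s_k\|. \tag{6.3}$$

The points of all the runs together therefore form a sequence as in Lemma 4.2. Define

$$w_k=-\sum_{j\ge k}(\xi_j\hat t-\iota\,C_jAg_{j+1}),$$

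where $\iota=1$ for the classical method and $\iota=0$ otherwise. By (6.2), both $w_k$ and $z_{k+1}=\sum_{j>k}g_j$ are $O(\exp(-1/\|s_k\|))$. Lemma 4.2 provides smooth $f$ and $g$ which agree to infinite order at $0$ with $\frac12x^THx$ and $z$, and which satisfy, at every point of every run,

$$\nabla f(x_k)=Hx_k+w_k,\qquad g(x_k)=z_k-z_{k+1}=g_k,\qquad \nabla g(x_k)=A.$$

By (6.1), $\gamma_k-\hat t^T\nabla f(x_k)$ is constant along a run. It is zero, because $\gamma_k=0$ infinitely often and $x_k\to0$. Hence $s_k$ solves (1.2). The vectors used in the update are those of the model. For the classical method, this is because the extra term in $w_k$ cancels the term $C_kAg_{k+1}$ in $y_L$.

Every model run is therefore a run of the method on this one problem, and the starts tend to $(x_*,B_*)$. By (6.3), each run has $\|x_{k+1}\|\ge\frac1{20}\|x_k\|$ for infinitely many $k$. $\square$

**PROPOSITION 6.2.** *If $V=\infty$, then $\{C_k\}$ is not admissible for the classical or the structured method, with either update.*

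*Proof.* Let $\mathcal R$ consist of the matrices $\operatorname{diag}(1,F)$ with $F$ positive definite. It contains $B_*$. Starting from rest with $\xi=0$, we may take steps $(0,p_k)$ in any directions, provided their lengths decrease fast enough. The run remains at rest, and $F$ is updated with the pair $(p_k,D_kp_k)$.

After finitely many such steps, and at least one, we can reach an iteration $k$ for which there is a vector $p$ with

$$p^TD_kp=1,\qquad \kappa:=p^TF_kp\notin[\tfrac13,3].$$

If $\{C_k\}$ is bounded, this follows from (2.6) and Lemma 4.1, since every tail of the sequence has $V=\infty$. If it is unbounded, take all the $p_j$ along $(1,0)$. After one update $F$ is diagonal, and its second diagonal entry no longer changes. We then wait until $C_k$ is large and take $p$ along $(0,1)$.

If $\operatorname{diag}(1,F_k)$ is updated with $s=(\tau,p)$ and $y=M_ks$, the new $(1,1)$ entry $\beta$ is given by

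$$\beta-1=\frac{\tau^2}{\tau^2+1}-\frac{\tau^2}{\tau^2+\kappa}\quad\text{(BFGS)},\qquad \beta-1=\frac{(\kappa-1)\tau^2}{(\tau^2+1)^2}\quad\text{(DFP)}.$$

In both cases $|\beta-1|$ vanishes at $\tau=0$ and is at least $\frac16$ at $\tau=1$. Choose $\tau$ so that $|\beta-1|=\frac18$.

Now change $\xi_{k-1}$ to $-\epsilon\tau$, take $g_k=-\epsilon p$, and let $\epsilon\to0$. Then $B_k\to\operatorname{diag}(1,F_k)$ and $s_k/\epsilon\to(\tau,p)$. Choose $\xi_k$ within the bound (6.2) so that $\gamma_{k+1}\ne0$. We have $\gamma_{k+1}=o(\epsilon)$ and $\hat t^TB_{k+1}\hat t\to\beta$.

Finally take $g_{k+1}=g_{k+2}=0$ and $\xi_{k+1}=\xi_{k+2}=0$. The next two steps are multiples of $\hat t$, and the secant equation gives $B_{k+2}\hat t=\hat t$. By (6.1),

$$\frac{\|s_{k+2}\|}{\|s_{k+1}\|}=|\hat t^TB_{k+1}\hat t-1|\to\frac18,\qquad \gamma_{k+3}=0.$$

Also $B_{k+3}=B_{k+2}\in\mathcal R$. For small $\epsilon$ this is a slow segment, and Lemma 6.1 applies. $\square$

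**PROPOSITION 6.3.** *If $\{C_k\}$ is unbounded and $\log\log(3+C_k)=o(k)$, then it is not admissible for either augmented scale method.*

*Proof.* Put $d_k=1+C_k$. The ratios $d_k^2/d_{k+3}$ are unbounded. Otherwise $d_{k+3}/K\ge(d_k/K)^2$ for some $K$ and all $k$, and one large term would force doubly exponential growth.

We take $\xi_k=0$ throughout, and $B=H+ww^T$ with $w=(\alpha,b)\in R\times R^2$. By (2.5) and (6.1) this form is preserved, the iterations are well defined, and

$$w_+=\Big(1+\vartheta\frac{(w^Ts)^2}{s^TM_ks}\Big)^{-1/2}\Big(w-\frac{w^Ts}{s^TM_ks}M_ks\Big),\qquad \gamma_+=-\alpha\,w^Ts. \tag{6.4}$$

Let $\mathcal R$ consist of these matrices with $0<|\alpha|<\frac13$ and $b\ne0$. Its closure contains $H$. We use two moves.

*Move I.* Suppose that the run is at rest, and let $\hat s$ satisfy $\hat t^TB\hat s\ne0$. At any prescribed later iteration $k$ we can take a step along $\hat s$, with $w_k$ as close as we please to the present $w$.

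Indeed, steps $(0,p)$ with $b^Tp=0$ change neither $w$ nor $\gamma$. Take such steps through iteration $k-1$, but perturb the last $p$ so that $b^Tp$ is nonzero and very small. Then $\gamma_k=-\alpha b^Tp/(1+\alpha^2)$ is nonzero and arbitrarily small. Choose $g_k$ so that $s_k=-\gamma_k\hat s/(\hat t^TB_k\hat s)$. Condition (6.2) holds if the perturbation is small enough.

*Move II.* Suppose that step $k$ has produced $0<|\gamma_{k+1}|\le\frac15\|s_k\|$ and $B_{k+1}\in\mathcal R$, with $w_{k+1}=(\alpha,b)$. Then three further steps lead to a state of rest $(\alpha',b')$ with

$$|\alpha'|\,\|b'\|\ge c\min\big\{\|b\|,\ \|b\|^2/\sqrt{d_{k+3}}\big\}, \tag{6.5}$$

where $c$ is an absolute constant. The first of these steps has length at least $0.9|\gamma_{k+1}|$.

To see this, take $g_{k+1}=-\epsilon b$ and $g_{k+2}=0$, and let $\epsilon\to0$. Then

$$\tau_{k+1}\to-\frac{\gamma_{k+1}}{1+\alpha^2},\qquad \frac{\tau_{k+2}}{\tau_{k+1}}\to\alpha^2.$$

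The identity $w_{k+2}^Ts_{k+1}=0$ shows that $\alpha_{k+2}$ is nonzero and $O(\epsilon)$. Hence $\gamma_{k+3}=-\alpha_{k+2}^2\tau_{k+2}$ is nonzero and $O(\epsilon^2)$. Also $w_{k+3}=(0,\bar b)$, where $\bar b\to(1+\vartheta\alpha^2)^{-1/2}b$.

Put $\varrho=(\bar b^TD_{k+3}^{-1}\bar b)^{1/2}$ and $T=1+3\varrho$. Choose $g_{k+3}$ so that the third step is along $(T,\ D_{k+3}^{-1}\bar b/\varrho)$. This step is $O(\epsilon^2)$, so (6.2) holds for small $\epsilon$. By (6.4), $\gamma_{k+4}=0$ and

$$(\alpha',b')=\Big(1+\frac{\vartheta\varrho^2}{1+T^2}\Big)^{-1/2}\,\frac{(-\varrho T,\ T^2\bar b)}{1+T^2}.$$

Thus $c\min\{1,\varrho\}\le|\alpha'|<\frac13$ and $\|b'\|\ge c\|b\|$. Since $\varrho\ge c\|b\|/\sqrt{d_{k+3}}$, this proves (6.5).

*Construction of a slow segment.* Start from rest at $(\alpha,b)$. At a late iteration $k$ use Move I with $\hat s=(1,p)$, where $b^Tp=0$ and $p^TD_kp=1$. Up to arbitrarily small errors, (6.4) gives

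$$\frac{\gamma_{k+1}}{\tau_k}=-\alpha^2,\qquad w_{k+1}=\Big(1+\frac{\vartheta\alpha^2}2\Big)^{-1/2}\Big(\frac\alpha2,\ b-\frac\alpha2D_kp\Big).$$

Taking the component along $p$ shows that $\|b_{k+1}\|\ge c|\alpha|\sqrt{d_k}$. Move II leads to rest with

$$|\alpha'|\,\|b'\|\ge c\min\big\{|\alpha|\sqrt{d_k},\ \alpha^2d_k/\sqrt{d_{k+3}}\big\}.$$

Choose $k$ so that the right-hand side is at least 1.

There is now a unit vector $p$ with $|\alpha'b'^Tp|=\frac18$. Use Move I with $\hat s=(0,p)$, say at iteration $j$. Then $|\gamma_{j+1}|/\|s_j\|$ is arbitrarily close to $\frac18$. The cosine of the angle between $b'$ and $p$ is at most $\frac18$ in absolute value, while that between $D_jp$ and $p$ is at least $\frac12$. So $b'$ is not parallel to $D_jp$, and (6.4) shows that $B_{j+1}\in\mathcal R$. Move II returns the run to rest, and its first step has length at least $\frac1{10}\|s_j\|$. Lemma 6.1 applies. $\square$

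We can now state the characterization.

**THEOREM 6.4.** *Let $\{C_k\}$ be a nonnegative sequence, and consider any of the six methods (1.4)–(1.5).*

*(i) If $\{C_k\}$ is the sum of a sequence of bounded variation and a square-summable sequence, then it is admissible.*

*(ii) Otherwise it is not admissible for the classical and structured methods. It is also not admissible for the augmented scale methods, provided $\log\log(3+C_k)=o(k)$.*

*In (ii) there is a $C^\infty$ counterexample with $n=3$, $m=2$ and $H$ positive definite.*

*Proof.* The condition in (i) is $V<\infty$, and it implies boundedness. Hence (i) follows from Theorems 3.1 and 3.2. Part (ii) follows from Proposition 6.2, Theorem 5.2(i) and Proposition 6.3. $\square$

If $V<\infty$, then $\{C_k\}$ converges and its differences are square-summable. Thus, for $\alpha>0$, the sequence $C_k=1+(-1)^k(k+1)^{-\alpha}$ is admissible exactly when $\alpha>\frac12$. The sequence $C_k=\log(k+1)$ is admissible for none of the six methods.

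## 7. Local r-Superlinear Convergence

By Theorem 6.4, a bounded sequence with $V=\infty$ can cost the classical and structured BFGS methods their $q$-superlinear rate. We now show that they remain locally convergent. The proof uses an observation which goes back to Powell [14]: a step with a substantial normal component can only follow a large reduction in the error. That reduction will pay for the damage the step does to the matrix.

**THEOREM 7.1.** *Suppose that the standard assumptions hold, $0\le C_{\min}\le C_{\max}$, and $M(C_{\min})$ and $B_0$ are positive definite. Then there is $\varepsilon>0$ with the following property. For $\|e_0\|<\varepsilon$ and every choice of $C_k\in[C_{\min},C_{\max}]$, the classical and structured BFGS methods are well defined and $\|e_k\|^{1/k}\to0$.*

*Proof.* The methods are invariant under linear changes of variables, so we may assume $M(C_{\min})=I$. Let $y_k$ denote $y_L$ or $y^S$, and put

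$$\psi_k=\psi(B_k),\quad \Delta_k=\Delta(B_ks_k,s_k),\quad \Delta_k'=\Delta(y_k,s_k),\quad \Lambda_k=-\log\|e_k\|,\quad \eta_k=\frac{\|g(x_k)\|}{\|s_k\|}.$$

Recall that $\Delta_k\le\psi_k$. Note also that $\eta_k\le K$.

*Estimates for one step.* Let $x_k$ be near $x_*$ and let $B_k$ be positive definite. By (1.2), the component of $B_ks_k$ in the null space of $\nabla g(x_k)^T$ is $O(\|e_k\|)$. So is the component of $s_k$ orthogonal to that space. Hence (2.8) gives

$$\exp(-1-\Delta_k)\|s_k\|^2\le s_k^TB_ks_k\le K\exp(\Delta_k)\|e_k\|\|s_k\|.$$

Together with (2.1) and (2.8), this yields

$$\|s_k\|\le K\exp(2\Delta_k)\|e_k\|,\qquad \sigma_k\le K\exp(3\Delta_k)\|e_k\|,\qquad \|e_k\|\le K\exp(\Delta_k)\|s_k\|. \tag{7.1}$$

Suppose that $\sigma_k$ is small. By (2.2), $y_k^Ts_k\ge c\|s_k\|^2$ and $\|y_k-s_k\|\le K(\eta_k+\sigma_k)\|s_k\|$. Thus $B_{k+1}$ is positive definite, and for a fixed constant $K_1$

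$$\Delta_k'\le K(\eta_k^2+\sigma_k^2)\le K_1. \tag{7.2}$$

If $\Delta_k\le1$, then (2.3) gives $\|e_{k+1}\|\le K(\sqrt{\Delta_k}+\|e_k\|)\|e_k\|$. In every case (7.1) gives $\|e_{k+1}\|\le K\exp(2\Delta_k)\|e_k\|$. Use the first bound when $\Delta_k$ is sufficiently small and the second otherwise. We find that for each $R>0$ there are $\kappa_R\ge5$ and $\varepsilon_R>0$ such that

$$\Lambda_{k+1}\ge\Lambda_k+R-\kappa_R\Delta_k\qquad\text{if }\|e_k\|\le\varepsilon_R. \tag{7.3}$$

*Convergence.* Let $\kappa=\kappa_2$ and $W_k=\Lambda_k-\kappa\psi_k$. By (7.1), $\sigma_k\le K\exp(-W_k)$, so the preceding estimates apply whenever $W_k$ is large. From (2.7) and (7.3),

$$W_{k+1}\ge W_k+2-\kappa\Delta_k'. \tag{7.4}$$

We also have $\|g(x_{k+1})\|\le K\|s_k\|^2$ and $\psi_{k+1}\le\psi_k+K_1$. Applying (7.1) at $k$ and at $k+1$ gives

$$\eta_{k+1}\le K\exp(5\psi_k)\frac{\|e_k\|^2}{\|e_{k+1}\|}\le K\exp(-W_k+\Lambda_{k+1}-\Lambda_k).$$

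Call the index $k+1$ *transversal* if $\eta_{k+1}\ge\exp(-W_k/2)$, and call $0$ transversal as well. If $k+1$ is transversal, then $\Lambda_{k+1}-\Lambda_k\ge\frac12W_k-K$, and hence

$$W_{k+1}\ge\tfrac32W_k-K. \tag{7.5}$$

Put $U_k=W_k-\kappa K_1$ if $k$ is transversal, and $U_k=W_k$ otherwise. Choose $\varepsilon$ so that $U_0$ is large. We show by induction that $U_{k+1}\ge U_k+1$. There are three cases.

- If $k+1$ is transversal, then (7.5) gives the stronger bound $U_{k+1}\ge\frac43U_k$.
- If $k$ is transversal and $k+1$ is not, then (7.2) and (7.4) give $U_{k+1}\ge U_k+2$.
- If neither is transversal, then (7.2) gives $\Delta_k'\le K\exp(-U_{k-1})\le1/\kappa$, and (7.4) applies.

Thus the method is well defined, and $\Lambda_k\ge U_k\ge U_0+k$.

*The rate.* By the first case, there are $O(\log\Lambda_k)$ transversal indices up to $k$. The $\Delta_j'$ at the other indices have a finite sum. Summing (2.7) gives $\sum_{j<k}\Delta_j=O(\log\Lambda_k)$.

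Now fix any $R$, and sum (7.3) from an index $k_R$ beyond which $\|e_j\|\le\varepsilon_R$. We obtain

$$\Lambda_k+O(\log\Lambda_k)\ge R(k-k_R).$$

Hence $\liminf\Lambda_k/k\ge R$ for every $R$. $\square$

The lower bound on $C_k$ was used only to ensure $y_k^Ts_k\ge c\|s_k\|^2$. Values in $[0,C_{\min})$ may therefore be used at any iteration at which this inequality holds with a fixed $c>0$.

## 8. Summary and Concluding Remarks

For the penalty constants in augmented Lagrangian secant methods, staying above the threshold is not enough. Local $q$-superlinear convergence on all problems requires exactly bounded variation up to a square-summable error, subject to the growth restriction in Theorem 6.4(ii). A rule which keeps a bounded nondecreasing base value above the threshold, and adds to it a nonnegative amount of order $k^{-\alpha}$ with $\alpha>\frac12$, is safe for all six methods.

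The methods differ in what happens when the condition is violated. Tapia [17] argued that the augmented scale methods are the better protected against a single excessive value of $C$. For repeated changes of $C$ the comparison goes the other way. An arbitrarily small oscillation can destroy the local convergence of the augmented scale methods. The structured BFGS method remains locally and $r$-superlinearly convergent for any constants in a compact interval above the threshold.

Our negative results describe the worst case, and we make no claim about typical starting points. They use nonlinear constraints and steps which are nearly normal to the feasible set. This is to be expected, since in Section 3 the difference $C_k-a_k$ enters only through $(C_k-a_k)AA^Ts_k$, which vanishes on tangential steps.

Three questions are not settled here. We have not characterized the admissible sequences for problems with a single constraint. We have not treated sequences of doubly exponential growth for the augmented scale methods. Finally, we have proved Theorem 7.1 only for the BFGS update.
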